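# A Pólya Dichotomy for Hierarchy in Gaussian Random Flows

Claude

*Autonomous unpublished manuscript*

## 1 Importance Statement

Similar competitors tend to form hierarchies. When the function mapping traits to advantage is smooth, the reason is linearization. When it is rough, the available theory averages over an ensemble of functions. A population, however, plays only one game, and we ask what happens in that game as the population concentrates.

The average can mislead. For the critical Matérn kernel, it predicts hierarchy for any number of traits. With one or two traits, the sampled game instead returns to almost perfect cyclicity at arbitrarily small scales. With three or more, hierarchy does emerge. The distinction is the one between recurrent and transient random walks.

## 2 Abstract

Draw one flow function, as a difference of stationary, isotropic Gaussian utilities with some positive regularity, and contract the traits about a fixed point. For trait distributions with a finite fourth moment and at least three support points, we prove a dichotomy. Either the shared-endpoint correlation of the sampled function converges to $1/2$ almost surely, or almost surely every value in $[0,1/2]$ is a limit point. An energy criterion decides which case holds. It also decides which orientations of a finite graph recur at arbitrarily small scales. The criterion reduces to an integral test on the averaged correlation of Richland and Strang. In dimension two, and only there, one direction of this test needs a monotonicity assumption.

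For the Matérn kernel with $\nu=1$ and traits drawn from a density on $\mathbb R^T$, hierarchy emerges almost surely if and only if $T\ge3$. If $T\le2$, every tournament on a fixed finite population recurs. If $T\ge3$, every triangle turns cyclic at arbitrarily small scales, but eventually the tournament never contains more than one directed cycle.

## 3 Background

### 3.1 Edge Flows and Shared-Endpoint Correlations

In a trait-performance model [2], vertices receive independent traits from a distribution $\pi$ on $\mathbb R^T$. An edge with endpoint traits $x,y$ carries the flow $f(x,y)=-f(y,x)$. Let $\|\cdot\|$ be the norm of $L^2(\pi\otimes\pi)$, and let $\bar f(x)=\int f(x,y)\,\pi(dy)$. The population form of the Helmholtz–Hodge decomposition [2, 3] is the orthogonal splitting

$$f=f_t+f_c,\qquad f_t(x,y)=\bar f(x)-\bar f(y),$$

into transitive and cyclic parts. For independent $X,Y,W\sim\pi$, the shared-endpoint correlation is

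$$\rho[f]=\operatorname{Corr}\big(f(X,Y),f(X,W)\big)=\frac{\|f_t\|^2}{2\|f\|^2}\in[0,\tfrac12].$$

It equals $1/2$ for a difference of ratings and $0$ for a purely cyclic flow. The linear flows $\ell_g(x,y)=g\cdot(x-y)$ are transitive.

### 3.2 Sampled and Averaged Correlations

Cebra and Strang showed that $\rho[f]\to1/2$ as traits concentrate, provided $f$ is sufficiently smooth and has a nonzero gradient at the limit [4]. They also showed that a finite network is then acyclic with probability tending to one [5].

To reach rough functions, Richland and Strang [1] take

$$\mathcal F(x,y)=\mathcal U(x,y)-\mathcal U(y,x)$$

for a Gaussian process $\mathcal U$. We use their model under two standing assumptions.

1. $\mathcal U$ is a nonconstant, centered, stationary, isotropic Gaussian process on $\mathbb R^{2T}$. Its spectral measure $S$ has a finite moment of some positive order. We use the continuous version.
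2. $\pi$ has a finite fourth moment and at least three points in its support.

Assumption 1 covers the squared exponential kernel and every Matérn kernel. Contracting the traits by a factor $r$ gives, up to a positive multiple, the flow function

$$\mathcal F_r(x,y)=r^{-1}\mathcal F(rx,ry).$$

By stationarity, any other fixed center gives the same law. There are now two correlations:

$$\hat\rho(r)=\rho[\mathcal F_r],\qquad \rho(r)=\frac{\mathbb E\|(\mathcal F_r)_t\|^2}{2\,\mathbb E\|\mathcal F_r\|^2}.$$

The *sampled* correlation $\hat\rho$, defined when $0<\|\mathcal F_r\|<\infty$, describes the game actually played. The *averaged* correlation $\rho$ is the subject of [1]. For Matérn kernels and Gaussian traits, that paper finds $\rho(r)\to1/2$ whenever $\nu\ge1$, in every dimension $T$. At $\nu=1$ the process is not differentiable, so [4, 5] do not apply, and the behavior of $\hat\rho$ is left open.

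### 3.3 Outline and Aims

We ask when a single sampled function produces hierarchy as $r\to0$, and which cycles survive. Section 4.1 attaches a random walk to the flow. Sections 4.2 and 4.3 answer the two questions, and Section 4.4 expresses the answers through $\rho(r)$. Sections 4.5 and 4.6 treat specific kernels. The Appendices contain the full proofs.

Several ideas come from earlier work. The parallel between difference quotients of borderline differentiable functions and random walks is classical, and its recurrence aspects were developed for lacunary series in [6, 7]. Our integral test is a relative of the Brownian escape tests of Dvoretzky–Erdős [8] and Spitzer [9]. Our second-moment and first-entrance arguments adapt the Martin capacity method of Benjamini, Pemantle and Peres [10]. Here the target of the walk has a random radius that depends on the walk, and we must also control the shape of the flow at each visit.

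## 4 Results

### 4.1 The Gradient Walk

Split frequency space into the shells $\Lambda_0=\{|\omega|\le1\}$ and $\Lambda_k=\{2^{k-1}<|\omega|\le2^k\}$. Then $\mathcal U=\sum_k\mathcal U_k$, where the $\mathcal U_k$ are independent and smooth. Set

$$g_k=(\nabla_x-\nabla_y)\,\mathcal U_k(0,0)\sim\mathcal N(0,a_kI),\qquad a_k=\frac1T\int_{\Lambda_k}|\omega|^2\,S(d\omega).$$

Choose the unit of length so that $a_0>0$, and let

$$G_k=\sum_{j\le k}g_j,\qquad A_k=\sum_{j\le k}a_j,\qquad q_k=\frac{a_k}{A_k}.$$

The random walk $G_k$ is the effective gradient at scale $2^{-k}$. Linearization fails when the walk comes within about one step of the origin. The following definition measures whether that keeps happening.

> **Definition 1 [Recurrent Kernels].** For $j\le k$, let $Q_{jk}=Q_{kj}=\min(1,q_j+\dots+q_k)$. For an integer $d\ge1$, define the energy
> $$\operatorname{En}_d(\mu)=\sum_{j,k}\mu_j\mu_k\,Q_{jk}^{-d/2},$$
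> with $0\cdot\infty=0$. The kernel is *$d$-recurrent* if there is a constant $C$ such that every tail $\{k\ge n\}$ carries a probability vector $\mu$ with $\operatorname{En}_d(\mu)\le C$. Otherwise it is *$d$-transient*.

### 4.2 Populations

> **Theorem 1 [Dichotomy].** Let $d$ be the dimension of the affine hull of the support of $\pi$.
> 1. If the kernel is $d$-transient, then $\hat\rho(r)\to1/2$ almost surely as $r\to0$.
> 2. If the kernel is $d$-recurrent, then almost surely every value in $[0,1/2]$ is a limit point of $\hat\rho(r)$ as $r\to0$.

**Proof Outline:** In the transient case, $\ell_{G_k}$ eventually dominates the rest of the flow at every scale. In the recurrent case, the linear part repeatedly drops to the size of a single shell. That shell then has a fixed chance of imposing a prescribed pattern, and a zero–one law completes the argument. See Appendices 6.3–6.5. $\blacksquare$

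### 4.3 Finite Graphs

Fix a graph on $V\ge3$ vertices with distinct traits $x_1,\dots,x_V$. An orientation $O$ of its edges *appears* at scale $r$ if $\mathcal F(rx_i,rx_j)>0$ for each arc $i\to j$. It *recurs* if it appears at arbitrarily small scales. Let

$$K(O)=\{g\in\mathbb R^T:\ g\cdot(x_i-x_j)\ge0\text{ for every arc }i\to j\},$$

and let $d(O)$ be the codimension of the span of this cone. Thus $d(O)$ counts the directions in which a gradient must vanish to be compatible with $O$. A directed $n$-cycle with traits in general position has $d(O)=\min(n-1,T)$.

> **Theorem 2 [Recurring Orientations].** If $d(O)\ge1$, then $O$ recurs with probability one when the kernel is $d(O)$-recurrent, and with probability zero otherwise.
>
> If the kernel is $1$-recurrent, every $O$ with $d(O)=0$ recurs almost surely. If it is $1$-transient, then almost surely the orientation is eventually constant and acyclic.

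**Proof Outline:** Apply the same two mechanisms to the projection of $G_k$ onto $K(O)^\perp$. See Appendix 6.5. $\blacksquare$

### 4.4 An Integral Test

The limit of $\rho(r)$ does not determine the sampled behavior, but its rate of convergence nearly does. On $[0,1]$, define

$$\phi_1(u)=u,\qquad\phi_2(u)=\frac{u}{\log(e/u)},\qquad\phi_d(u)=u^{d/2}\quad(d\ge3).$$

> **Theorem 3 [Integral Test].** Compute $\rho(r)$ using any $\pi$ that satisfies Assumption 2. For $d\ne2$, the kernel is $d$-recurrent if and only if
> $$\int_0^1\phi_d\big(1-2\rho(r)\big)\,\frac{dr}{r}=\infty.\tag{1}$$
> For $d=2$, condition (1) implies recurrence. The converse holds if, near zero, $1-2\rho(r)$ is within constant factors of a nondecreasing function.

**Proof Outline:** The integral converges together with $\sum_k\phi_d(q_k)$, and this series controls the energy. See Appendices 6.2 and 6.6. $\blacksquare$

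In particular, the formulas for Gaussian traits in [1] may be inserted into (1) to reach conclusions about other trait distributions and about finite graphs.

### 4.5 Matérn Kernels

> **Corollary 1 [Pólya Dichotomy].** Let the kernel be Matérn with regularity $\nu$, and let $\pi$ have a density and a finite fourth moment. Draw $V\ge3$ traits independently from $\pi$, independently of $\mathcal U$, and join every pair. Almost surely:
> 1. If $\nu>1$, then $\hat\rho(r)\to1/2$, and the tournament is eventually constant and transitive.
> 2. If $\nu<1$, or if $\nu=1$ and $T\le2$, then $\hat\rho(r)$ has limit set $[0,1/2]$, and all $2^{\binom V2}$ tournaments recur.
> 3. If $\nu=1$ and $T\ge3$, then $\hat\rho(r)\to1/2$. Every directed triangle recurs. For all sufficiently small $r$ there is at most one directed cycle, and any such cycle is a triangle.

**Proof:** The spectral density has order $|\omega|^{-2\nu-2T}$ at infinity, so $a_k\asymp4^{(1-\nu)k}$. Apply the series form of the test (Lemma 4).

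- For $\nu>1$, the $q_k$ decay geometrically, so the kernel is $d$-transient for all $d$.
- For $\nu<1$, $q_k\asymp1$, so it is $d$-recurrent for all $d$.
- For $\nu=1$, $q_k\asymp1/(k+1)$, so it is $d$-recurrent exactly when $d\le2$.

Theorems 1 and 2 now give everything except the last sentence of part 3. Let $O$ be a directed cycle of length at least four, or a union of two distinct directed triangles. The cone $K(O)$ is orthogonal to all edge vectors of $O$, because these sum to zero around each cycle. Also, $O$ contains a forest with three edges, whose edge vectors are almost surely linearly independent when $T\ge3$. Hence $d(O)\ge3$, and $O$ does not recur. There are only finitely many such $O$. $\blacksquare$

At $\nu=1$, Lemma 1 below bounds $\mathbb E\|\mathcal F_r-\ell_{G_k}\|^2$ uniformly for $r\asymp2^{-k}$, while $G_k$ has variance of order $k$. So $\hat\rho(r)\to1/2$ *in probability* for every $T$. The dichotomy concerns one sample followed through all scales.

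### 4.6 Beyond Matérn Kernels

Every sequence with $q_0=1$, with $q_k\in(0,1)$ for $k\ge1$, and with $q_k\to0$ comes from a kernel satisfying Assumption 1. To construct it, set $A_k=\prod_{j=1}^k(1-q_j)^{-1}$ and spread mass $Ta_k4^{-k}$ uniformly over the sphere $|\omega|=2^k$.

> **Corollary 2 [Every Cycle Length is a Threshold].** Let $3\le n\le T$. There is a kernel, mean-square differentiable to every order below one but not to order one, with the following property. For traits in general position, almost surely a directed cycle recurs if and only if its length is at most $n$.

**Proof:** Take $q_k=(k+1)^{-2/(n-1)}$. Then $A_k$ diverges subexponentially, which gives the stated regularity. By Lemma 4, the kernel is $d$-recurrent exactly when $d\le n-1$. Apply Theorem 2. $\blacksquare$

> **Corollary 3 [Monotonicity is Needed when $d=2$].** There is a $2$-recurrent kernel for which the integral in (1) converges with $d=2$.

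**Proof:** After $q_0=1$, list for each $n\ge3$ one marked term $1/(n\log n)$, followed by $2^{n^2}$ copies of $2^{-n^2}$. Then $\sum\phi_2(q_k)<\infty$, so the integral converges by Appendix 6.6. Distinct marked indices have $Q_{jk}=1$. In any tail, choose finitely many marked indices whose $q_k$ sum to at least one, and take $\mu_k\propto q_k$ on them. Then $\operatorname{En}_2(\mu)\le2$. $\blacksquare$

## 5 Discussion

The table summarizes the Matérn case under the hypotheses of Corollary 1.

| Regime | Sampled correlation as $r\to0$ | Fixed finite population |
|---|---|---|
| $\nu<1$ | limit set $[0,1/2]$ | every tournament recurs |
| $\nu=1,\ T\le2$ | limit set $[0,1/2]$ | every tournament recurs |
| $\nu=1,\ T\ge3$ | converges to $1/2$ | cycles recur, but only as a lone triangle |
| $\nu>1$ | converges to $1/2$ | settles on one ranking |

Richland and Strang observe that additional traits lower the averaged correlation. At critical regularity, additional traits are nevertheless what makes hierarchy permanent, since a gradient with three or more components eventually stays away from zero. A triangle is sensitive to at most two of those components, so it keeps turning cyclic in every dimension.

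Our results concern contraction about a point chosen independently of the flow. Selection could instead lead a population to an exceptional point where the gradient walk behaves atypically. We have not treated such points, nor general anisotropic spectra.

## 6 Appendices

Constants $c,C>0$ may change from line to line, but never depend on scale indices.

### 6.1 Decomposition into Scales

Realize the utility as

$$\mathcal U(z)=\int\cos(\omega\cdot z)\,W_1(d\omega)+\int\sin(\omega\cdot z)\,W_2(d\omega),$$

where $W_1,W_2$ are independent white noises with control measure $S$. Restricting the integrals to $\Lambda_j$ gives $\mathcal U_j$, whose flow function we call $\mathcal F^j$. Since $\mathcal U$ is continuous, $\sum_j\mathcal U_j$ converges locally uniformly almost surely, by the Itô–Nisio theorem [11].

Put $I_k=(2^{-k-1},2^{-k}]$ and $D_k=\sum_j4^{-|j-k|}a_j$. For $j\le k$, put $\Delta_{jk}=\Delta_{kj}=a_j+\dots+a_k$. Since $\Delta_{jk}/A_k=1-\prod_{i=j}^k(1-q_i)$,

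$$\tfrac12Q_{jk}\le\Delta_{jk}/A_k\le Q_{jk}\qquad(j\le k).\tag{2}$$

The same product shows that $A_\infty<\infty$ if and only if $\sum q_k<\infty$.

> **Lemma 1 [Linearization].**
> (a) If $2^kr$ lies in a fixed compact subset of $(0,\infty)$, then $\mathbb E\|\mathcal F^j_r-\mathbf 1_{j\le k}\ell_{g_j}\|^2\le C4^{-|j-k|}a_j$. Consequently, $\mathbb E\|\mathcal F_r-\ell_{G_k}\|^2\le CD_k$.
>
> (b) Let $N_{jk}=\sup_{r\in I_k}\|\mathcal F^j_r-\mathbf 1_{j\le k}\ell_{g_j}\|$. For $p\ge2$, $(\mathbb EN_{jk}^p)^{1/p}\le C_p2^{-|j-k|/2}\sqrt{a_j}$.

**Proof:** Fix $z=(x,y)$, and let $f(t)=\mathcal F^j(tz)$. Then $f(0)=0$ and $f'(0)=\ell_{g_j}(z)$. Write $|\cdot|_p$ for the $L^p$ norm on the probability space. The spectral representation gives

$$|f'(t)|_p\le C|z|\sqrt{a_j},\qquad|f''(t)|_p\le C|z|^22^j\sqrt{a_j},$$

and, for $j\ge1$, $|f(t)|_p\le C2^{-j}\sqrt{a_j}$.

For $j\le k$, use $|f(r)/r-f'(0)|\le\int_0^r|f''|$ in both parts. For $j>k$, the bound on $f$ gives (a). For (b), use

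$$\sup_{r\in I_k}f(r)^2\le2\int_0^{2^{-k}}|ff'|,$$

whose right side has $L^{p/2}$ norm at most $C2^{-k-j}|z|a_j$. Now integrate over $z$, using Minkowski's inequality and Assumption 2. The second claim in (a) follows by independence. $\blacksquare$

By Assumption 1, we can fix $\beta\in(1,4)$ with $a_j=o(\beta^j)$. Call $k$ a *peak* if $a_j\le\beta^{|j-k|}a_k$ for all $j$. At a peak,

$$D_k\le Ca_k,\qquad a_k\ge a_0\beta^{-k}.\tag{3}$$

> **Lemma 2 [Peaks].** Each index $m$ has a peak $m^*$ with $Q_{mm^*}\le Cq_{m^*}$. If $A_\infty=\infty$, then $m^*\to\infty$ as $m\to\infty$. A $d$-recurrent kernel has $A_\infty=\infty$, and its vectors $\mu$ in Definition 1 can be supported on peaks.

**Proof:** Let $m^*$ maximize $a_j\beta^{-|j-m|}$ over $j$. Then

$$a_j\le\beta^{|j-m|-|m^*-m|}a_{m^*}\quad\text{for all }j,$$

so $m^*$ is a peak. For $j$ between $m$ and $m^*$, the exponent equals $-|j-m^*|$. Hence $\Delta_{mm^*}\le Ca_{m^*}$. By (2), $Q_{mm^*}\le Cq_{m^*}$. Also $A_m\le CA_{m^*}$, which proves the second claim.

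If $A_\infty<\infty$, then $\sup_{j,k\ge n}Q_{jk}\to0$, so the kernel is $d$-transient. Finally,

$$Q_{jk}\le Q_{jj^*}+Q_{j^*k^*}+Q_{k^*k}\le CQ_{j^*k^*}.$$

Pushing $\mu$ forward by $m\mapsto m^*$ therefore increases its energy by at most a constant factor. $\blacksquare$

### 6.2 Energy Estimates

> **Lemma 3 [Returns].** Suppose the kernel is $d$-recurrent. Let $\Gamma_k$ be the partial sums of independent $\mathcal N(0,a_kI)$ vectors in $\mathbb R^d$. For each peak $k\ge1$, let $H_k\subset\{|\Gamma_k|\le C\sqrt{a_k}\}$ be an event with $\Pr(H_k)\ge cq_k^{d/2}$. Then, with positive probability, infinitely many $H_k$ occur.

**Proof:** Let $j\le k$. If $a_j\le\Delta_{jk}/2$, independence of increments gives

$$\Pr(H_j\cap H_k)\le Cq_j^{d/2}(a_k/\Delta_{jk})^{d/2}.$$

Otherwise $Q_{jk}\le4q_j$ by (2), and we use $\Pr(H_k)\le Cq_k^{d/2}$. In both cases,

$$\Pr(H_j\cap H_k)\le C(q_jq_k/Q_{jk})^{d/2}.$$

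Take $\mu$ of bounded energy on the peaks beyond $n$, and let $N=\sum_k\mu_kq_k^{-d/2}\mathbf 1_{H_k}$. Then $\mathbb EN\ge c$ and $\mathbb EN^2\le C$. Thus $\Pr(N>0)$ is bounded below uniformly in $n$. $\blacksquare$

> **Lemma 4 [Series Test].**
> (a) If $\sum\phi_d(q_k)=\infty$, the kernel is $d$-recurrent.
>
> (b) The converse holds for $d\ne2$.
>
> (c) If eventually $q_k\le\delta_k$, where $\delta_k$ is nonincreasing and $\sum\phi_2(\delta_k)<\infty$, the kernel is $2$-transient.

**Proof:** (a) Choose a finite set of indices, in any given tail, on which $\Sigma=\sum\phi_d(q_k)\ge1$. Set $\mu_k=\phi_d(q_k)/\Sigma$ on that set. For $q_k>0$, comparison with an integral on each side of $k$ gives

$$\sum_{j:\,Q_{jk}<1}q_jQ_{jk}^{-d/2}\le q_k^{1-d/2}+2\int_{q_k}^1t^{-d/2}\,dt\le\frac{Cq_k}{\phi_d(q_k)}.$$

Since $\phi_d(u)/u$ is nondecreasing, it follows that

$$\sum_{j:\,Q_{jk}<1,\ q_j\le q_k}\phi_d(q_j)\,Q_{jk}^{-d/2}\le C.$$

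Assign each pair with $Q_{jk}<1$ to the member with the larger $q$. These pairs contribute at most $C/\Sigma$ to the energy. The remaining pairs contribute at most $1$.

(b) For $d=1$, this is contained in Lemma 2. For $d\ge3$ and $\mu$ supported on $\{k\ge n\}$, the diagonal terms and Cauchy–Schwarz give

$$\operatorname{En}_d(\mu)\ge\Big(\sum_{k\ge n}q_k^{d/2}\Big)^{-1}.$$

(c) We use Spitzer's test [9]: if $B$ is planar Brownian motion, and $h$ is positive, nonincreasing and tends to zero, with $\int^\infty dt/(t|\log h(t)|)<\infty$, then almost surely $|B(t)|\ge\sqrt t\,h(t)$ for all large $t$.

Suppose the kernel is $2$-recurrent. Then $A_\infty=\infty$, so $\delta_k>0$. Set $h=\sqrt{\delta_k}$ on $(A_{k-1},A_k]$. Eventually $\log(A_k/A_{k-1})\le2\delta_k$, so Spitzer's integral converges. Hence, almost surely, $|B(A_k)|\ge\sqrt{a_k}$ for all large $k$. This contradicts Lemma 3 with $H_k=\{|B(A_k)|<\sqrt{a_k}\}$. $\blacksquare$

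### 6.3 The Transient Case

> **Proposition 1 [The Linear Part Dominates].** Suppose the kernel is $d$-transient, and let $P$ be an orthogonal projection of rank $d$ on $\mathbb R^T$. Almost surely,
> $$\sup_{r\in I_k}\|\mathcal F_r-\ell_{G_k}\|=o(|PG_k|).$$

**Proof:** Write $\Gamma_k=PG_k$. Define

$$Y_j=1+a_j^{-1/2}\Big(|g_j|+\sum_k2^{|j-k|/4}N_{jk}\Big),$$

with $Y_j=1$ if $a_j=0$. The variable $Y_j$ depends only on $\mathcal U_j$. By Lemma 1(b), each of its moments is bounded uniformly in $j$. It suffices to prove

$$Y_j\sqrt{a_j}=o(|\Gamma_{j-1}|)\quad\text{almost surely}.\tag{4}$$

Indeed, (4) implies $|\Gamma_j|/|\Gamma_{j-1}|\to1$. Hence $|\Gamma_j|\le C'2^{|j-k|/8}|\Gamma_k|$ for all $j,k$, with a finite random $C'$. Therefore

$$\frac{\sum_jN_{jk}}{|\Gamma_k|}\le C'\sum_j2^{-|j-k|/8}\,\frac{Y_j\sqrt{a_j}}{|\Gamma_j|}\longrightarrow0,$$

which gives the proposition.

To prove (4), multiply every $Y_j$ by an arbitrary fixed constant greater than one. We must show that only finitely many of the events

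$$B_j=\{|\Gamma_{j-1}|\le Y_j\sqrt{a_j}\}$$

occur. By Lemma 4(a), $\sum\phi_d(q_j)<\infty$. In particular $q_j\to0$, so $A_j\le CA_{j-1}$.

*Case $d=1$.* Here $\sum a_j<\infty$. Thus $\sum Y_j^2a_j<\infty$ almost surely, while $\Gamma_j$ converges to a nonzero limit.

*Case $d\ge3$.* Independence gives $\Pr(B_j)\le Cq_j^{d/2}\,\mathbb EY_j^d$, which is summable.

*Case $d=2$.* Suppose infinitely many $B_j$ occur with probability $p>0$. Let $\tau$ be the first $j\ge n$ at which $B_j$ occurs, and put $\mu_j=\Pr(\tau=j)$. Then

$$p\le\sum_j\mu_j\le1,\qquad\mu_j\le\Pr(B_j)\le Cq_j.$$

We will bound $\operatorname{En}_2(\mu)$ uniformly in $n$. After normalizing $\mu$, this contradicts transience.

Indices with $q_j=0$ carry no mass and may be ignored. Pairs with $Q_{jk}=1$ contribute at most $1$. For $j\le k$, split $\mu_j=\mu'_{jk}+\mu''_{jk}$, where

$$\mu'_{jk}=\Pr\big(\tau=j,\ 2Y_j^2a_j\le\Delta_{jk}\big).$$

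On this event, $|\Gamma_j|^2\le4Y_j^2a_j\le2\Delta_{jk}$. Also, the independent increment $\Gamma_k-\Gamma_j$ has variance between $\Delta_{jk}/2$ and $\Delta_{jk}$ in each coordinate. Decomposing the density of $\Gamma_k$ at zero according to $\tau$ gives

$$\frac1{A_k}\ge e^{-2}\sum_{j\le k}\frac{\mu'_{jk}}{\Delta_{jk}}.$$

By (2), $\sum_k\mu_k\sum_{j\le k}\mu'_{jk}/Q_{jk}\le e^2$.

For the remaining part, condition on $Y_j$ and use its sixth moment:

$$\mu''_{jk}\le Cq_j\,\mathbb E\big[Y_j^2;\ 2Y_j^2a_j>\Delta_{jk}\big]\le Cq_j(q_j/Q_{jk})^2.$$

Also $\mu''_{jk}\le\mu_j$. Taking the geometric mean of these two bounds gives

$$\sum_{j\le k,\ Q_{jk}<1}\frac{\mu''_{jk}\mu_k}{Q_{jk}}\le C\sum_j\sqrt{\mu_jq_j}\;m_j,\qquad m_j=\sum_{k\ge j,\ Q_{jk}<1}\frac{\mu_kq_j}{Q_{jk}^2}.\tag{5}$$

Lay intervals $J_k$ of length $q_k$ end to end on the line. Let $u=\mu_k/q_k$ on $J_k$, and $u=0$ elsewhere. Then $\int u^2=\sum\mu_k^2/q_k\le C$. Let $u^\star$ be the uncentered Hardy–Littlewood maximal function of $u$.

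Fix $t\in J_j$. The indices in $m_j$ with $2^iq_j\le Q_{jk}<2^{i+1}q_j$ have total $\mu$-mass at most $2^{i+1}q_ju^\star(t)$. Summing over $i\ge0$ gives $m_j\le4u^\star(t)$. By Cauchy–Schwarz and the $L^2$ maximal inequality, (5) is at most

$$C\Big(\sum_jq_jm_j^2\Big)^{1/2}\le C\Big(\int(u^\star)^2\Big)^{1/2}\le C.$$

This bounds the energy and proves (4). $\blacksquare$

### 6.4 The Recurrent Case

A *wave* of wavenumber $s>0$ is a skew-symmetric function of $z=(x,y)$ given by a finite sum

$$w(z)=\sum_nc_n\cos(\omega_n\cdot z+\theta_n),\qquad|\omega_n|=s.$$

> **Lemma 5 [Waves].**
> (a) For each $s>0$, every skew-symmetric function on a finite set of traits is the restriction of a wave of wavenumber $s$.
>
> (b) There are two waves of equal wavenumber, both nonzero in $L^2(\pi\otimes\pi)$, one transitive and one purely cyclic.

**Proof:** (a) Let $z_1,\dots,z_m$ be distinct points of $\mathbb R^{2T}$. Suppose $\sum_lb_le^{i\omega\cdot z_l}=0$ whenever $|\omega|=s$. Choose orthonormal vectors $v,v'$ with the numbers $v'\cdot z_l$ distinct. Put $\omega=s(v\cos\theta+v'\sin\theta)$, and continue analytically to $\theta=it$. The $l$th term has modulus $|b_l|\exp(-s\,(v'\cdot z_l)\sinh t)$. These growth rates are distinct, so every $b_l$ vanishes.

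The functions $\cos(\omega\cdot z+\theta)$ with $|\omega|=s$ therefore span all real data on the $z_l$. Interpolate the given flow, and take the skew-symmetric part.

(b) If the support is finite, use (a). Nonzero cyclic flows exist because there are at least three support points.

Otherwise some coordinate, say $x^{(1)}$, has a marginal with infinite support. Let $m$ be its mean. For small $\xi>0$, let $\alpha_\xi$ be the principal argument of its characteristic function at $\xi$, and set

$$\psi_\xi(x)=\sin(\xi x^{(1)}-\alpha_\xi).$$

Then $\psi_\xi$ has mean zero, and $\psi_\xi/\xi\to x^{(1)}-m$ in $L^2(\pi)$ as $\xi\to0$.

Fix a small $\xi$. The function $\psi_\xi$ is nonzero. It is not a multiple of $x^{(1)}-m$, since a sinusoid meets a nonhorizontal line only finitely often. Hence $\psi_\xi$ and $\psi_\eta$ are linearly independent for sufficiently small $\eta$. Thus

$$\psi_\xi(x)\psi_\eta(y)-\psi_\eta(x)\psi_\xi(y)$$

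is a nonzero, purely cyclic wave of wavenumber $s=\sqrt{\xi^2+\eta^2}$. The transitive wave is $\psi_s(x)-\psi_s(y)$. $\blacksquare$

> **Proposition 2 [Every Wave Returns].** Let $K\subset\mathbb R^T$ be a closed convex cone whose span has codimension $d\ge1$, and suppose the kernel is $d$-recurrent. Let $w$ be a wave, and let $0<\epsilon<\|w\|$. Almost surely, there are arbitrarily small $r$ for which
> $$\|t\mathcal F_r-w-\ell_g\|<\epsilon\quad\text{for some }t>0\text{ and }g\in K.$$

**Proof:** Let $P$ project onto $K^\perp$, and write $\ell_K=\{\ell_g:g\in K\}$.

*Step 1: One shell can imitate $w$.* Let $k\ge1$ be a peak, and let $1/\delta$ be a large integer. Some subshell $\{\lambda<|\omega|\le\lambda+\delta2^{k-1}\}$ of $\Lambda_k$ has mass at least $\delta S(\Lambda_k)$. Put $r_k=s/\lambda$, so that $2^kr_k\in[s,2s]$.

Let $\Omega_n$ be the part of this subshell whose directions lie within $\delta$ of $\omega_n/s$. By isotropy, $S(\Omega_n)\ge cS(\Lambda_k)$, with $c$ depending on $\delta$. On $\Omega_n$ we have $|r_k\omega-\omega_n|\le2\delta s$. Define

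$$Z'=\sum_n\frac{c_n}{2S(\Omega_n)}\big(\cos\theta_n\,W_1(\Omega_n)-\sin\theta_n\,W_2(\Omega_n)\big),\qquad w_k(z)=\mathbb E[Z'\mathcal F(r_kz)].$$

Then $\mathbb E[Z'\mathcal U(r_kz)]$ differs from $w(z)/2$ by at most $\delta s|z|\sum|c_n|$. Fix $\delta$ small enough that $\|w_k-w\|<\epsilon/2$ at every such peak. In particular, $Z'\ne0$.

We have $\operatorname{Var}Z'\le C/S(\Lambda_k)$. Hence the standardized variable $Z=Z'/\sqrt{\operatorname{Var}Z'}$ satisfies

$$\mathbb E[Z\mathcal F_{r_k}]=\sigma_kw_k,\qquad\sigma_k\ge c\sqrt{a_k}.\tag{6}$$

Since $Z$ involves only shell $k$, the vector $b=\mathbb E[ZG_k]=\mathbb E[Zg_k]$ has $|b|\le\sqrt{a_k}$.

*Step 2: A lower bound at one scale.* The event $E_k=\{|PG_k|\le\sqrt{a_k}\}$ has probability at least $cq_k^{d/2}$. Independently, $(I-P)G_k\in K$ with a fixed positive probability, because $K$ has interior in its span.

If a centered variable $X$ is jointly Gaussian with $PG_k$, then $\mathbb E[X^2\mid E_k]\le\mathbb EX^2$. To see this, regress $X$ on $PG_k$. Conditioning on a centered ball leaves the residual unchanged and lowers the variance of $PG_k$ in every direction.

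Apply this to $Z$, and pointwise to $\mathcal F_{r_k}-\ell_{G_k}$. By Lemma 1(a), (3) and Markov's inequality, there is a constant $C_1$ such that the event

$$|PG_k|\le\sqrt{a_k},\qquad|Z|\le C_1,\qquad\operatorname{dist}(\mathcal F_{r_k},\ell_K)\le C_1\sqrt{a_k}$$

has probability at least $cq_k^{d/2}$.

By (6), we may fix $M$ so large that $2C_1\sqrt{a_k}<\epsilon M\sigma_k/2$ at every peak $k\ge1$. The pair $(\mathcal F_{r_k},G_k)$ equals $Z(\sigma_kw_k,b)$ plus a term independent of $Z$. Translating the preceding event by $M$ in the variable $Z$ multiplies its probability by at least $e^{-MC_1-M^2/2}$. Therefore

$$H_k=\Big\{|PG_k|\le(M+1)\sqrt{a_k},\quad\operatorname{dist}(\mathcal F_{r_k}-M\sigma_kw_k,\ \ell_K)\le C_1\sqrt{a_k}\Big\}$$

has probability at least $cq_k^{d/2}$.

*Step 3: A zero–one law.* By Lemma 3, the event

$$\mathcal A=\Big\{\liminf_{k\to\infty,\ k\text{ a peak}}a_k^{-1/2}\operatorname{dist}(\mathcal F_{r_k}-M\sigma_kw_k,\ \ell_K)\le C_1\Big\}$$

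has positive probability. On $\mathcal A$, the conclusion holds at infinitely many $r_k$, with $t=1/(M\sigma_k)$.

For fixed $j$ and peaks $k\ge j$, Lemma 1(a) and (3) give

$$\mathbb E\|\mathcal F^j_{r_k}-\ell_{g_j}\|^2/a_k\le C4^ja_j(\beta/4)^k,$$

which is summable in $k$. So, for any $n$, replacing $\sum_{j\le n}\mathcal F^j_{r_k}$ with $\ell_{G_n}$ changes $\mathcal A$ only by a null set. Thus $\mathcal A$ is almost surely determined by $G_n$ and $(\mathcal U_j)_{j>n}$.

Condition on $\mathcal U_0,\dots,\mathcal U_m$, with $m<n$. The later shells keep their law and remain independent of $G_n$, whose law becomes $\mathcal N(G_m,(A_n-A_m)I)$. Since $A_n\to\infty$, the total variation distance from this law to $\mathcal N(0,A_nI)$ tends to zero. Hence

$$\Pr(\mathcal A\mid\mathcal U_0,\dots,\mathcal U_m)=\Pr(\mathcal A)$$

for every $m$. Lévy's zero–one law gives $\Pr(\mathcal A)=1$. $\blacksquare$

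### 6.5 Proofs of Theorems 1 and 2

**Proof of Theorem 1:** Let $L$ be the span of the differences of support points, and let $P$ project onto $L$. Then $P$ has rank $d$, and $\|\ell_g\|\asymp|Pg|$.

In the transient case, Proposition 1 gives, uniformly over $r\in I_k$,

$$1-2\hat\rho(r)=\frac{\|(\mathcal F_r)_c\|^2}{\|\mathcal F_r\|^2}\le\frac{\|\mathcal F_r-\ell_{G_k}\|^2}{\|\mathcal F_r\|^2}\longrightarrow0.$$

In the recurrent case, take $K=L^\perp$, so that $\|\ell_g\|=0$ for $g\in K$. Apply Proposition 2 to every nonzero rational combination $w$ of the two waves in Lemma 5(b), with rational $\epsilon\to0$. The functional $\rho[\cdot]$ is scale invariant, and continuous away from zero. So almost surely each $\rho[w]$ is a limit point of $\hat\rho$. These values are dense in $[0,1/2]$, and the limit set is closed. $\blacksquare$

**Proof of Theorem 2:** We may assume the graph has an edge. Take $\pi$ uniform on the traits, so that $|f(x_i,x_j)|\le V\|f\|$. Write $K=K(O)$, and suppose first that $d(O)\ge1$.

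In the recurrent case, Lemma 5(a) supplies a wave equal to $1$ on every arc. Apply Proposition 2 with $\epsilon<1/V$. Since $\ell_g\ge0$ on every arc for $g\in K$, the orientation recurs.

In the transient case, let $P$ project onto $K^\perp$. Write $v_e=x_i-x_j$ for an arc $e=(i\to j)$, and call $e$ *tight* if $v_e\in K^\perp$. For each other arc, some element of $K$ is strictly positive on $v_e$. The sum $\tilde g\in K$ of these elements is strictly positive on all non-tight arcs.

Suppose $g\in K^\perp$ satisfies $g\cdot v_e\ge0$ on every tight arc. Then $g+t\tilde g\in K$ for large $t$, so $g\in\operatorname{span}K$, and $g=0$. By compactness,

$$\min_{e\text{ tight}}g\cdot v_e\le-c|Pg|\qquad\text{for all }g\in\mathbb R^T.$$

Take $g=G_k$. By Proposition 1, at every sufficiently small scale some arc of $O$ carries a negative flow. So $O$ does not recur.

If $d(O)=0$ and the kernel is $1$-recurrent, use the recurrent argument with any closed convex subcone of $K$ whose span has codimension one.

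If the kernel is $1$-transient, then $A_\infty<\infty$ by Lemma 4(a). So $G_k$ converges to a nondegenerate Gaussian vector $G_\infty$, and Proposition 1 gives $\mathcal F_r\to\ell_{G_\infty}$. The orientation is eventually that of the almost surely distinct ratings $G_\infty\cdot x_i$. $\blacksquare$

### 6.6 Proof of Theorem 3

We first show that, for $k\ge1$ and $r\in I_k$,

$$ca_k\le\mathbb E\|(\mathcal F_r)_c\|^2\le CD_k,\qquad\Big|\big(\mathbb E\|\mathcal F_r\|^2\big)^{1/2}-c_\pi\sqrt{A_k}\Big|\le C\sqrt{D_k},\tag{7}$$

where $c_\pi^2=\mathbb E|X-Y|^2$. Everything except the first inequality follows from Lemma 1(a).

Let $u_\omega(x,y)=e^{i\omega\cdot(x,y)}-e^{i\omega\cdot(y,x)}$, and let $\Psi(s)$ be the average of $\|(u_\omega)_c\|^2$ over $|\omega|=s$. Then $\Psi$ is continuous, and

$$\mathbb E\|(\mathcal F_r)_c\|^2=r^{-2}\int\Psi(r|\omega|)\,S(d\omega).$$

If $\Psi(s)=0$ for some $s>0$, every wave of wavenumber $s$ would be transitive. By continuity, each such wave would sum to zero around every triangle of support points. This contradicts Lemma 5(a). So $\Psi\ge c$ on $[1/4,1]$, and integrating over $\Lambda_k$ proves (7).

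Next, convergence of either the integral in (1) or the series $\sum\phi_d(q_k)$ forces $q_k\to0$. This is immediate for the series, and also when $A_\infty<\infty$. Otherwise, suppose the integral converges. At a peak, (3) and (7) give $1-2\rho(r)\ge cq_k$ throughout $I_k$. So $q_k\to0$ along the peaks, and Lemma 2 gives $q_m\le Cq_{m^*}\to0$.

We may therefore assume $q_k\to0$. Then $A_j\le C2^{|j-k|/2}A_k$, and so

$$D_k/A_k\le C\max_j2^{-|j-k|}q_j\longrightarrow0.$$

By (7), for large $k$ and $r\in I_k$,

$$cq_k\le1-2\rho(r)\le C\max_j2^{-|j-k|}q_j.\tag{8}$$

For $u,v\in[0,1]$, the inequality $u\le tv$ implies $\phi_d(u)\le\max(t,t^d)\,\phi_d(v)$. Applying this to (8) gives

$$c\,\phi_d(q_k)\le\phi_d\big(1-2\rho(r)\big)\le C\sum_j2^{-|j-k|}\phi_d(q_j).$$

Hence the integral and the series converge together. Parts (a) and (b) of Lemma 4 now prove everything except the converse for $d=2$.

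For that converse, suppose the integral converges and $1-2\rho\asymp\chi$ near zero, with $\chi$ nondecreasing. By (8), eventually $q_k\le\delta_k:=C\chi(2^{-k})$. This sequence is nonincreasing, and $\sum\phi_2(\delta_k)$ converges by comparison with the integral. Lemma 4(c) applies. $\blacksquare$
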